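# Necessary and sufficient approximation orders in stability tests for neutral-type delay systems: A threshold and a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial stability test of Portilla, Bajodek and Mondié for neutral-type systems with one delay is exact at an order $N^\star$ that depends on the delay Lyapunov matrix. We determine how far this order can be reduced, for the identity weight, over systems that satisfy the Lyapunov condition, $h(\|A_0\|+\|A_1\|)\le a$ and $\|D\|\le d<1$. There is an explicit threshold $a_{\rm c}(d)$, equal to $1/e$ in the retarded case. If $a\le a_{\rm c}(d)$, order one is exact in every dimension. If $a>a_{\rm c}(d)$, explicit unstable cascades pass the test at any prescribed order. The worst-case order is then $\sqrt{\ell/\log\ell}$ up to factors depending on $a$ and $d$, where $\ell$ is the smaller of the state dimension and the logarithm of the size of a kernel of the functional. Hence $N^\star$ can be replaced by a constant multiple of $\sqrt{N^\star}$, and this rate is optimal. Any other scalar basis fixed in advance gains at most a factor of order $\sqrt{\log\ell}$.

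**Keywords:** Neutral-type delay systems, delay Lyapunov matrix, stability criterion, lower bounds.

## 1. Introduction

Functionals with prescribed derivative characterize the stability of linear time-delay systems through the delay Lyapunov matrix [2]. The characterization is infinite-dimensional, and much work has gone into reducing it to the positivity of a finite matrix. For neutral-type systems this was achieved in [3], with an approximation based on the fundamental matrix. The instability theorem of [4], which confines the argument of the functional to a set of smooth functions, is the basis of later reductions.

Smaller matrices were obtained with piecewise linear functions [5], Legendre polynomials [6] and discretized functionals [7]. More recently, the large matrix was traded for a grid of exponential test functions [8]. For neutral-type systems, Portilla, Bajodek and Mondié [1] showed that all polynomial approximations of order $N$ lead to one matrix $\mathbf P_N$. They proved that $\mathbf P_{N^\star}\ge0$ is equivalent to exponential stability for an explicit order $N^\star$.

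These orders come from multiplying an approximation error by a bound $M$ on the kernels of the functional. When the coefficient norms are fixed, the best resulting growth is $\log M/\log\log M$ [1, 6], which reflects the super-geometric convergence of polynomial approximations. Yet very low orders already detect most of the unstable region in the example of [6]. It is natural to ask whether the order has to depend on $M$ at all. To our knowledge, no lower bound answering this question has been published.

Here we answer it for the identity weight and fixed bounds $h(\|A_0\|+\|A_1\|)\le a$, $\|D\|\le d<1$. Up to a threshold value of $a$, order one is enough. Beyond the threshold, an unstable cascade whose dimension and $\log M$ are both $O(N^2\log N)$ satisfies $\mathbf P_N\ge0$. Conversely, every unstable system with $\mathbf P_N\ge0$ and $N$ large has dimension and $\log M$ at least of order $N^2\log N$. The optimal order is therefore the square root of the estimate in [1].

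The threshold is the constant of the small-delay theory of Ryabov and Driver [9], which Győri and Pituk [10] extended to neutral equations. Our proof below the threshold borrows their idea of separating slow solutions from rapidly decaying ones. Above the threshold, our results concern growth rates. Their constants are large, and we do not claim smaller numerical orders for the examples of [1]. The tests of [3, 7], which use point values of the Lyapunov matrix, are not treated.

Section 2 recalls the functional and some facts on analytic functions. Section 3 gives the necessary orders and then the sufficient ones. The main estimate behind sufficiency is proved in Section 4, and Section 5 contains examples.

**Notation:** $\|\cdot\|$ denotes the Euclidean norm, a Hilbert space norm or the induced operator norm. A hat denotes the Laplace transform, and $\mathcal W$ is the Lambert function. The letters $c,C,R$, with or without indices, denote positive constants that depend only on $a$ and $d$. In particular, they do not depend on the dimension. The values of $c$ and $C$ may change from line to line.

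## 2. Preliminaries

### 2.1. Neutral-type delay systems and the polynomial test

Consider the system
$$\frac{\mathrm d}{\mathrm dt}[x(t)-Dx(t-h)]=A_0x(t)+A_1x(t-h),\tag{1}$$
with real $n\times n$ matrices and characteristic matrix $\Delta(s)=s(I-e^{-sh}D)-A_0-e^{-sh}A_1$. The *Lyapunov condition* requires the sums of two roots of $\det\Delta$ to be bounded away from zero.

**Definition 1.** For $a>0$ and $0\le d<1$, the class $\mathcal C(a,d)$ consists of the systems (1), of any dimension, that satisfy the Lyapunov condition and
$$h(\|A_0\|+\|A_1\|)\le a,\qquad \|D\|\le d .$$
We set $\bar r=a/(1-d)$ and define the threshold
$$a_{\rm c}(d)=\max_{t\ge0}\,t(e^{-t}-d)=\rho^2e^{-\rho},\qquad \rho=1-\mathcal W(ed)\in(0,1].$$

The maximizer $\rho$ solves $(1-\rho)e^{-\rho}=d$. Rescaling time, we take $h=1$. The weight of the functional is $W=I$, as in the examples of [1]. Another weight amounts to measuring all norms in the coordinates $W^{1/2}x$.

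Each system of the class has a unique delay Lyapunov matrix $U$ [2, Chapter 6]. It is continuous on $[-1,1]$ and satisfies
$$U'(\theta)-U'(\theta-1)D=U(\theta)A_0+U(\theta-1)A_1,\qquad\theta\in(0,1),$$
$$U(-\theta)=U(\theta)^\top,\qquad P-D^\top PD=-I,\qquad P=U'(+0)-U'(-0).$$
In particular, $\|P\|\le(1-d^2)^{-1}$. On $[0,1]$, the functions $Y(\theta)=U(\theta)$ and $Z(\theta)=U(\theta-1)$ solve
$$Y'-YA_0=Z'D+ZA_1,\qquad Z'+A_0^\top Z=D^\top Y'-A_1^\top Y.\tag{2}$$
Since $\|D\|<1$, this is a linear ordinary differential system. Thus $Y$ and $Z$ extend to entire functions, and
$$\max\{\|Y^{(j+1)}\|,\|Z^{(j+1)}\|\}\le\bar r\max\{\|Y^{(j)}\|,\|Z^{(j)}\|\}\tag{3}$$
at every point. Put
$$K(\theta)=A_1^\top U(\theta)-D^\top U'(\theta),\qquad M_1=\sup_{0<\theta<1}\|K(\theta)\|.$$
This is the constant $M_1$ of [1]. The properties of $U$ give
$$U'(\theta)-U(\theta)A_0=K(1-\theta)^\top,\qquad\theta\in(0,1).\tag{4}$$

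We use states $\psi=(\xi,\varphi)$ in $\mathcal H=\mathbb C^n\times L^2([-1,0],\mathbb C^n)$. The corresponding solution equals $\varphi$ on $[-1,0)$ and satisfies
$$x(t)-Dx(t-1)=\xi+\int_0^t\big(A_0x(\tau)+A_1x(\tau-1)\big)\,\mathrm d\tau .$$
The state $\psi_t$ at time $t$ consists of this right-hand side and the segment $x(t+\cdot)$.

The functional of [1, 2] is $v_0(\psi)=\langle\mathcal V\psi,\psi\rangle$, with $\xi$ in the place of $\varphi(0)-D\varphi(-1)$. Here $\mathcal V$ is the bounded self-adjoint operator
$$\mathcal V\psi=\begin{pmatrix}U(0)\xi+\displaystyle\int_{-1}^0[U(-1-\theta)A_1+U'(-1-\theta)D]\varphi(\theta)\,\mathrm d\theta\\[2mm] \tau\mapsto K(1+\tau)\xi+\displaystyle\int_{-1}^0[K(\tau-\theta)A_1+K'(\tau-\theta)D]\varphi(\theta)\,\mathrm d\theta-D^\top PD\varphi(\tau)\end{pmatrix},\tag{5}$$
where derivatives are taken away from zero. Along solutions, the derivative of $v_0$ is $-\|x(t)\|^2$. By polarization and density, any two solutions satisfy
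$$\langle\mathcal V\psi,\tilde\psi\rangle=\int_0^t\tilde x(\tau)^*x(\tau)\,\mathrm d\tau+\langle\mathcal V\psi_t,\tilde\psi_t\rangle.\tag{6}$$

The following lemma is a form of the standard instability argument [4, 8].

**Lemma 1.** *If a system of $\mathcal C(a,d)$ is not exponentially stable, there are $\lambda\in\mathbb C$ and a unit vector $v$ with $\Delta(\lambda)v=0$ and $0<\sigma:=\Re\lambda\le|\lambda|\le\bar r$. For any such pair, the initial state $\psi^\lambda$ of the solution $e^{\lambda t}v$ satisfies $\|\psi^\lambda\|\le3$ and*
$$v_0(\kappa\psi^\lambda+\psi)=-\frac{|\kappa|^2}{2\sigma}+2\Re\int_0^\infty\overline{\kappa e^{\lambda t}}\,v^*x(t)\,\mathrm dt+\int_0^\infty\|x(t)\|^2\mathrm dt\tag{7}$$
*whenever $\kappa\in\mathbb C$ and $\|\psi_t\|=O(e^{-\beta t})$ for some $\beta>\sigma$. Here $x$ is the solution starting at $\psi$.*

*Proof.* Exponential stability is equivalent to the spectrum lying in a half-plane $\Re s\le-\varepsilon<0$ [2]. Since $\|D\|<1$, only finitely many roots have $\Re s\ge-\varepsilon$ when $\varepsilon$ is small. The Lyapunov condition excludes imaginary roots, so some root has $\sigma>0$. The equation $\Delta(\lambda)v=0$ gives $(1-d)|\lambda|\le a$. Also $\|\psi^\lambda\|^2\le(1+d)^2+1$.

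As $\psi^\lambda_t=e^{\lambda t}\psi^\lambda$, identity (6) gives $v_0(\psi^\lambda)=-1/(2\sigma)$. The other terms of (7) follow from (6) as $t\to\infty$. ∎

Let $\mathcal H_N$ be the space of states whose component $\varphi$ is a polynomial of degree less than $N$, and let $\Pi_N$ be the orthogonal projection onto it. The matrix $\mathbf P_N$ of [1] represents $v_0$ on $\mathcal H_N$ in the monomial basis. Thus
$$\mathbf P_N\ge0\iff v_0\ge0\ \text{ on }\mathcal H_N .$$
Exponentially stable systems satisfy this condition for all $N$ [1, Theorem 2]. We call the order $N$ *exact* for a system if the system is exponentially stable or $\mathbf P_N\not\ge0$. Any order above an exact one is exact.

In our normalization, the order of [1, Corollary 1] is
$$N^\star=\Big\lceil e\mu\exp\mathcal W\Big(\frac{\Lambda}{e\mu}\Big)\Big\rceil,\qquad \Lambda=\log\Big(32r\big[(1+\|D\|)M_1+3M_2+3M_3\big]\Big),\tag{8}$$
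defined for $\Lambda\ge0$. Here
$$r=\frac{\|A_0\|+\|A_1\|}{1-\|D\|},\qquad \mu=\max\Big\{\frac r2,\frac{r^2}4\Big\},\qquad M_3=\|D^\top PD\|,$$
and $M_2$ is the supremum of $\|A_1^\top UA_1+2A_1^\top U'D-D^\top U''D\|$ on $(0,1)$.

### 2.2. Preliminaries on analytic functions

We use four classical facts. The first two are cases of the two-constants theorem [11, Section 4.3]. The third is the minimum modulus theorem [12, Chapter I, Theorem 11], and the fourth follows from the maximum principle.

**Lemma 2.**

(a) *Let a domain $\Omega$ contain a closed disc $E_0$ and a compact set $E_1$. There is $\vartheta>0$ such that $\max_{E_1}|f|\le(\max_{E_0}|f|)^\vartheta$ for every holomorphic $f$ with $|f|\le1$ on $\Omega$.*

(b) *Let $f$ be entire and vector-valued, with $\|f\|\le1$ on $[0,L]$ and $\|f\|\le e^B$ on $|z|\le L$, where $B\ge0$. Then $\|f(z)\|\le\exp(2B\sqrt{|z|/L})$ for $|z|\le L$.*

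(c) *Let $f$ be entire with $f(0)=1$, and let $0<\varepsilon\le1$. Then*
$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\varepsilon}\Big)\log\max_{|\zeta|\le2eL}|f(\zeta)|$$
*for $|z|\le L$, outside a family of discs whose radii sum to at most $4\varepsilon L$.*

(d) *A polynomial $Q$ of degree at most $q$ satisfies $|Q(s)|\le(|s-s_0|/L)^q\max_{|z-s_0|\le L}|Q(z)|$ for $|s-s_0|\ge L$.*

We also need to isolate one term of an exponential polynomial. The next inequality is in the spirit of Turán's estimates [13].

**Lemma 3.** *Let $E(s)=\sum_{k=0}^Te^{ks}Q_k(s)$, where the $Q_k$ are polynomials of degree less than $q$. For every $s_0\in\mathbb C$,*
$$\max_{|s-s_0|\le q}|Q_0(s)|\le2(2e)^{qT}\max_{|s-s_0|\le5q}|E(s)|.$$

*Proof.* We may assume that $|E|\le1$ on the larger disc. Put $\chi(\tau)=\prod_{k=1}^T(1-\tau/k)^q=\sum_j\chi_j\tau^j$ and $\partial=\mathrm d/\mathrm ds$. The operator $\chi(\partial)$ annihilates the terms with $k\ge1$, so $Q:=\chi(\partial)E=\chi(\partial)Q_0$.

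For $|s-s_0|\le3q$, Cauchy's estimates give
$$|Q(s)|\le\sum_j|\chi_j|\frac{j!}{(2q)^j}=\int_0^\infty\chi(-\tau)\,2qe^{-2q\tau}\,\mathrm d\tau\le2e^{qT},$$
because $\prod_{k=1}^T(1+\tau/k)\le(T+\tau)^T/T!\le e^{T+\tau}$.

The Taylor coefficients $\beta_j$ of $1/\chi$ are nonnegative, and $Q_0=\sum_{j<q}\beta_jQ^{(j)}$. Since $j!(2q)^{-j}\le2^{-j}$ for $j<q$, Cauchy's estimates now give
$$|Q_0(s)|\le\frac{2e^{qT}}{\chi(1/2)}\le2(2e)^{qT},\qquad|s-s_0|\le q.\qquad∎$$

## 3. Main results

We first construct unstable systems that pass the test. We then show that neither the threshold nor the size of these systems can be improved, apart from constant factors in the size.

### 3.1. Necessary order: an unstable cascade

Let $a>a_{\rm c}(d)$. Fix, as functions of $a$ and $d$, numbers
$$a_{\rm c}(d)<\alpha<a,\qquad0<b<\min\{1,\alpha,(a-\alpha)/2\}.$$
For $m\ge2$ and $\lambda\in[b/2,b)$, let $\Sigma(m,\lambda)$ be the following system of dimension $m+1$:
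$$\begin{aligned}\dot x_0(t)&=\lambda x_0(t),\\ \dot x_1(t)&=-bx_1(t)+b\,[x_0(t-1)-e^{-\lambda}x_0(t)],\\ \frac{\mathrm d}{\mathrm dt}[x_k(t)-d\,x_{k-1}(t-1)]&=-bx_k(t)-\alpha x_{k-1}(t-1),\qquad k=2,\dots,m.\end{aligned}\tag{9}$$
Here $\|A_0\|\le2b$, $\|A_1\|=\alpha$, $\|D\|=d$ and $\det\Delta(s)=(s-\lambda)(s+b)^m$. The system is therefore unstable and belongs to $\mathcal C(a,d)$.

The bracket in the second equation measures how far the history of $x_0$ is from an exponential, and the remaining equations amplify this discrepancy. The difficulty is that the test also chooses the initial data of $x_1,\dots,x_m$, which might cancel it. The constants below are uniform in $\lambda$.

**Lemma 4.** *For $\Sigma(m,\lambda)$,*
$$v_0(\psi)=-\frac{|\xi_0|^2}{2\lambda}+\sum_{k=1}^m\int_0^\infty|x_k(t)|^2\,\mathrm dt,\tag{10}$$
*and $M_1,M_2,M_3\le C^m$.*

*Proof.* The function $e^{\lambda t}(1,0,\dots,0)^\top$ solves (9). The solution starting at $\psi-\xi_0\psi^\lambda$ has $x_0=0$ for $t\ge0$, and has the same components $x_1,\dots,x_m$ as the one starting at $\psi$. For $t>m$, these are polynomials multiplied by $e^{-bt}$. Hence (7) applies, its cross term vanishes, and (10) follows.

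The transfer function $(ds-\alpha)/(s+b)$ is bounded on $\Re s\ge0$. By Plancherel's theorem, $\|x_1\|_{L^2}\le C\|\psi\|$ and $\|x_k\|_{L^2}\le C(\|x_{k-1}\|_{L^2}+\|\psi\|)$ for $k\ge2$. Thus $\|\mathcal V\|\le C^m$.

By (5), $\mathcal V(\xi,0)=(U(0)\xi,K(1+\cdot)\xi)$. Multiplying (4) on the left by $\xi^\top$ and applying Gronwall's inequality gives $\|U\|\le C^m$ on $[0,1]$. Symmetry and (3) give the same bound for $U'$ and $U''$. ∎

Introduce the functions
$$\gamma(s)=\frac{(s+b)e^s}{ds-\alpha},\qquad G_1(s)=e^s\xi_1+b\int_{-1}^0e^{-s\theta}\varphi_0(\theta)\,\mathrm d\theta+b\xi_0\frac{1-e^{s-\lambda}}{s-\lambda},$$
$$G_k(s)=e^s\xi_k+(ds-\alpha)\int_{-1}^0e^{-s\theta}\varphi_{k-1}(\theta)\,\mathrm d\theta,\qquad k=2,\dots,m .$$
For $\Re s>0$, the Laplace transform of (9) reads
$$(s+b)e^s\hat x_1=G_1,\qquad(s+b)e^s\hat x_k=(ds-\alpha)\hat x_{k-1}+G_k.\tag{11}$$
By induction,
$$\Phi_T:=\sum_{k=1}^T\gamma^{k-1}G_k=(s+b)e^s\gamma^{T-1}\hat x_T,\qquad T=1,\dots,m.\tag{12}$$
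The sum defines $\Phi_T$ wherever $ds\ne\alpha$.

The threshold enters only through the inequality
$$|\gamma(-t)|=\frac{|t-b|e^{-t}}{dt+\alpha}<1,\qquad t\ge0.\tag{13}$$
For $t<b$ this holds because $b<\alpha$. For $t\ge b$ it holds because $t(e^{-t}-d)\le a_{\rm c}(d)<\alpha$. It allows smallness near the origin to propagate far into the left half-plane.

**Lemma 5.** *Let $\xi_0=1$ and $v_0(\psi)\le0$. There are constants $c_0,C$ such that, for $X\ge C$ and $1\le T\le m$,*
$$|\Phi_T(s)|\le CX\big(e^{-c_0m/X}+e^{-TX/6}\big),\qquad|s+X|\le X/2 .$$

*Proof.* By (10), $\|x_k\|_{L^2}\le C$ for $k\ge1$, so $|\hat x_k(s)|\le C/\sqrt{\Re s}$. Then (11) gives $|G_k(s)|\le C|s-2|$ on the line $\Re s=1$. The function $G_k(s)/(s-2)$ is bounded and holomorphic on $\Re s\le1$, so the maximum principle extends this inequality to the half-plane. Hence $\Psi(s)=\Phi_m(s)/(s-2)$ satisfies
$$|\Psi(s)|\le\frac{C}{1-|\gamma(s)|}\qquad\text{if }\ \Re s\le1,\ |\gamma(s)|<1.\tag{14}$$

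Write $w=-s$ and consider the region
$$\mathcal G=\{w:\Re w>\max(w_0,\,2\log|w|)\}.$$
Choose the constant $w_0\ge2$ so large that, on the closure of $\mathcal G$,
$$|\gamma(-w)|\le\frac{|w|+1}{\alpha}e^{-\Re w}\le e^{-\Re w/3},\qquad|2\log w|\le|w|/2.\tag{15}$$
The boundary of $\mathcal G$ consists of a compact vertical segment $I$ through $w_0$, and two curves on which $\Re w=2\log|w|$.

By (13) and (15), $|\gamma|<1$ on the compact connected set $[-w_0,0]\cup(-I)$. Take a connected open neighbourhood $\Omega$ of this set on which $\Re s<1$ and $|\gamma|\le1-c$. By (14), $|\Psi|\le C$ on $\Omega$. Since $0\in\Omega$, the domain contains a closed disc in $\Re s>0$, and (12) gives $|\Psi|\le Ce^{-cm}$ on that disc. Lemma 2(a) yields $|\Psi(-w)|\le Ce^{-cm}$ for $w\in I$.

The function $p(w)=\Re\big(1/(w-2\log w)\big)$ is harmonic in $\mathcal G$, takes values in $[0,1]$, and vanishes on the two curves. By (14) and (15), the subharmonic function
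$$\log|\Psi(-w)|+cm\,p(w)$$
is bounded above in $\mathcal G$. On the boundary it is at most $C$. Since $\mathcal G$ lies in a half-plane, the maximum principle gives the same bound in $\mathcal G$.

For large $X$, the disc $|w-X|\le X/2$ lies in $\mathcal G$, and $p\ge1/(36X)$ on it. Thus $|\Phi_m(s)|\le CXe^{-c_0m/X}$ for $|s+X|\le X/2$. On that disc $|\gamma|\le e^{-X/6}$, so $|\Phi_m-\Phi_T|\le CXe^{-TX/6}$. ∎

**Theorem 1.** *Let $a>a_{\rm c}(d)$. There is $C$ such that, for $N\ge2$ and $m\ge CN^2\log N$, the unstable system $\Sigma(m,\lambda)$ satisfies $\mathbf P_N\ge0$.*

*Proof.* The spaces $\mathcal H_N$ are nested, so it suffices to treat large $N$. By (10), $v_0\ge0$ when $\xi_0=0$. Suppose that $\psi\in\mathcal H_N$ has $\xi_0=1$ and $v_0(\psi)\le0$. Set
$$T=\lceil\log N\rceil,\qquad q=2N,\qquad X=36N .$$

If $\varphi$ is a polynomial of degree less than $N$, then $s^N\int_{-1}^0e^{-s\theta}\varphi(\theta)\,\mathrm d\theta$ has the form $p_0(s)+e^sp_1(s)$, with polynomials $p_0,p_1$ of degree less than $N$. Therefore
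$$E(s):=s^N(s-\lambda)(ds-\alpha)^T\Phi_T(s)=\sum_{k=0}^Te^{ks}Q_k(s),\qquad\deg Q_k\le N+T+1<q .$$
Only $G_1$ contributes to $Q_0$, and only the last term of $G_1$ contributes to $Q_0(\lambda)$. Consequently
$$|Q_0(\lambda)|=b\lambda^N(\alpha-d\lambda)^T\ge e^{-CN}.\tag{16}$$

Take the constant in the statement so large that $m\ge T$ and $c_0m/X\ge6NT$. On the disc $|s+X|\le5q$, Lemma 5 gives
$$|E(s)|\le(CN)^{N+T+2}e^{-6NT}\le e^{-5NT+CN}.$$
Since $(2e)^{qT}\le e^{4NT}$, Lemma 3 gives $|Q_0|\le e^{-NT+CN}$ on $|s+X|\le q$. By Lemma 2(d),
$$|Q_0(\lambda)|\le19^{2N}e^{-NT+CN}.$$
This contradicts (16) for large $N$. ∎

Changing the basis does not remove the obstruction.

**Theorem 2.** *Let $a>a_{\rm c}(d)$. There is $C$ with the following property. For every subspace $\mathcal E\subset L^2([-1,0],\mathbb C)$ of dimension $N\ge2$ and every $m\ge CN^2\log^2N$, there is $\lambda\in[b/2,b)$ such that the functional of $\Sigma(m,\lambda)$ is nonnegative on $\mathbb C^{m+1}\times\mathcal E^{m+1}$.*

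*Proof.* By enlarging $\mathcal E$, we may assume that $N$ is large. Put
$$\lambda_j=\frac b2\Big(1+\frac j{N+2}\Big),\quad j=0,\dots,N+1,\qquad X=18N\log N,$$
and let $m\ge X^2/(6c_0)$. Suppose that each $\Sigma(m,\lambda_j)$ has a state in the given space with $\xi_0=1$ and $v_0\le0$. Lemma 5 with $T=1$ gives
$$\Big|f_j(s)+b\frac{1-e^{s-\lambda_j}}{s-\lambda_j}\Big|\le CXN^{-3N},\qquad|s+X|\le X/2 .$$
Here each $f_j$ lies in the span of $e^s$ and the functions $\int_{-1}^0e^{-s\theta}\varphi(\theta)\,\mathrm d\theta$, $\varphi\in\mathcal E$.

This span has dimension at most $N+1$. Hence $\sum_j\kappa_jf_j=0$ for some coefficients with $\max_j|\kappa_j|=1$. As $|e^{s-\lambda_j}|\le e^{-X/2}$ on the disc, we obtain there
$$\Big|\sum_j\frac{\kappa_j}{s-\lambda_j}\Big|\le CNXN^{-3N}.$$
Multiplying the sum by $\prod_i(s-\lambda_i)$ gives a polynomial $Q$ of degree at most $N+1$. By Lemma 2(d),
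$$|Q(\lambda_j)|\le3^{N+1}(2X)^{N+2}\,CNXN^{-3N}=N^{-2N+o(N)} .$$
But when $|\kappa_j|=1$,
$$|Q(\lambda_j)|=\prod_{i\ne j}|\lambda_j-\lambda_i|\ge\Big(\frac b{2N+4}\Big)^{N+1}=N^{-N+o(N)},$$
a contradiction. ∎

**Remark 1.** Theorem 2 covers piecewise linear functions [5] and exponentials [8] on any grid fixed in advance. Both proofs give $v_0>0$ on the test space when $\xi_0\ne0$. By (10), the functional $v_0+\int_{-1}^0\|\varphi\|^2$ is then positive definite there. For $d=0$, Theorem 1 therefore also applies to the Legendre test of [6].

### 3.2. Sufficient order: polynomials adapted to the system

The proof in [1] substitutes an approximation of the unstable mode that is chosen without regard to the functional. Here we correct the mode by a state that depends on the system. We begin below the threshold.

**Theorem 3.** *If $a\le a_{\rm c}(d)$, a system of $\mathcal C(a,d)$ is exponentially stable if and only if $\mathbf P_1\ge0$.*

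*Proof.* Suppose that the system is not exponentially stable, and take $\lambda,v,\sigma$ from Lemma 1. Since $1-d=e^{-\rho}(e^\rho-1+\rho)$,
$$|\lambda|\le\frac{\rho^2}{e^\rho-1+\rho}\le\frac{\rho}{2+\rho/2}\le\min\Big\{\frac\rho2,\frac25\Big\}.$$
Let $\mathcal B$ be the set of $g\in L^2([0,\infty),\mathbb C^n)$ with $\|g(t)\|\le\frac15e^{-\rho t}$ almost everywhere. Extend each $g\in\mathcal B$ by
$$g(\theta)=(e^{-\lambda/2}-e^{\lambda\theta})v,\qquad\theta\in[-1,0).$$
The same bound holds on this interval, since $\|g(\theta)\|\le|\lambda|/2$.

The inequality $a\le\rho(e^{-\rho}-d)$ means that $de^\rho+ae^\rho/\rho\le1$. Hence the affine map
$$(\mathcal Fg)(t)=Dg(t-1)-\int_t^\infty\big(A_0g(\tau)+A_1g(\tau-1)\big)\,\mathrm d\tau$$
sends $\mathcal B$ into itself. The set $\mathcal B$ is convex and weakly compact, and the uniform exponential bound makes $\mathcal F$ weakly continuous on it. By the Schauder–Tychonoff theorem, $\mathcal F$ has a fixed point.

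The fixed point solves (1), and its state satisfies $\|\psi_t\|=O(e^{-\rho t})$. The state $\psi^\lambda+\psi$ has the constant history $e^{-\lambda/2}v$, so it lies in $\mathcal H_1$. By (7),
$$v_0(\psi^\lambda+\psi)\le-\frac1{2\sigma}+\frac2{5(\rho-\sigma)}+\frac1{50\rho}\le\frac1\rho\Big(-1+\frac45+\frac1{50}\Big)<0.\qquad∎$$

For arbitrary $a$, the correction rests on the following estimate, proved in Section 4.

**Proposition 1.** *There are constants $C_0,C$ with the following property. Let $\ell\ge2$, let a system of $\mathcal C(a,d)$ satisfy $\min\{n,\log M_1\}\le\ell$, and let $N^2\log N\ge C_0\ell$. Then*
$$\|\mathcal V\psi\|\le CN^{N/2}\big(\|\psi\|+\|\Pi_N\mathcal V\psi\|\big),\qquad\psi\in\mathcal H .$$

**Theorem 4.** *For all $a>0$ and $0\le d<1$ there is $C$ with the following property. Let $\ell\ge2$ and $N\ge C\sqrt{\ell/\log\ell}$. A system of $\mathcal C(a,d)$ with $\min\{n,\log M_1\}\le\ell$ is exponentially stable if and only if $\mathbf P_N\ge0$.*

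*Proof.* For a large constant $C$, the order $N$ is large and $\log N\ge\frac14\log\ell$, so Proposition 1 applies. Suppose that the system is not exponentially stable, and take $\psi^\lambda$ from Lemma 1.

Choose $\psi\in\psi^\lambda+\mathcal H_N$ to minimize $\varepsilon^2=\|\psi\|^2+\|\mathcal V\psi\|^2$. The minimizer satisfies $\Pi_N(\psi+\mathcal V^2\psi)=0$. Proposition 1, applied to $\mathcal V\psi$, then gives $\|\mathcal V^2\psi\|\le CN^{N/2}\varepsilon$. Taylor's formula gives $\|(I-\Pi_N)\psi^\lambda\|\le\bar r^N/N!$. Therefore
$$\varepsilon^2=\langle\psi+\mathcal V^2\psi,\psi\rangle=\langle\psi+\mathcal V^2\psi,(I-\Pi_N)\psi^\lambda\rangle\le C\varepsilon\,\frac{N^{N/2}\bar r^N}{N!}.$$
Thus $\varepsilon\to0$ as $N\to\infty$, at a rate that depends only on $a$ and $d$. The state $\psi^\lambda-\psi$ lies in $\mathcal H_N$, and
$$v_0(\psi^\lambda-\psi)\le-\frac1{2\bar r}+6\varepsilon+\varepsilon^2<0$$
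for large $N$. ∎

Let $\mathcal N(n,M)$ be the least order $N\ge1$ that is exact for all systems of $\mathcal C(a,d)$ with dimension at most $n$ and $M_1\le M$. The value $\infty$ is allowed for $n$, $M$ and $\mathcal N$.

**Corollary 1.** *If $a\le a_{\rm c}(d)$, then $\mathcal N(\infty,\infty)=1$. If $a>a_{\rm c}(d)$, then $\mathcal N(\infty,\infty)=\infty$, and*
$$c\sqrt{\frac{\ell}{\log\ell}}\le\mathcal N(n,M)\le C\sqrt{\frac{\ell}{\log\ell}}\qquad\text{whenever }\ 2\le\ell=\min\{n,\log M\}<\infty .$$

*Proof.* Theorems 3 and 4 give the first statement and the upper bound. The lower bound needs proof only for large $\ell$. By Lemma 4, the cascade with $m=\lfloor c\ell\rfloor$ has dimension at most $n$ and $M_1\le M$ when $c$ is small. By Theorem 1, it passes the test at every order $N\ge2$ with $CN^2\log N\le m$. ∎

In the same way, Theorem 2 shows that a fixed scalar basis needs at least $c\sqrt\ell/\log\ell$ elements to be exact for all these systems. Polynomials are thus optimal within a factor of order $\sqrt{\log\ell}$.

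**Corollary 2.** *Let $a>a_{\rm c}(d)$. There is $C$ such that the order $\lceil C\sqrt{N^\star}\rceil$ is exact for every system of $\mathcal C(a,d)$ for which (8) is defined. Conversely, for every large $N$, the class contains an unstable system with $\mathbf P_N\ge0$ and $N^\star\le CN^2$.*

*Proof.* If $r\le a_{\rm c}(d)$, Theorem 3 applies. Otherwise $c\le\mu\le C$ and $\Lambda\ge\log M_1-C$. Formula (8) then shows that $N^\star$ lies between two constant multiples of $\Lambda/\log\Lambda$ when $\Lambda\ge2$. The first statement follows from Theorem 4 with $\ell=\Lambda+C$, where $C\ge2$.

For the converse, take the cascade of Theorem 1 with $m=\lceil CN^2\log N\rceil$. Theorem 4 forces $M_1\to\infty$ as $N\to\infty$, so (8) is defined. Lemma 4 gives $\Lambda\le Cm$, and hence $N^\star\le CN^2$. ∎

## 4. Analytic continuation method for the projection estimate

This section proves Proposition 1. We represent $\mathcal V\psi$, up to a bounded error, by an entire function that almost solves the adjoint equation. If the low moments of this function are small on $[0,1]$, they remain small on about $\log N$ further unit intervals. This gives about $N\log N$ approximate zeros, which is more than its growth allows.

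Throughout the section, the system belongs to $\mathcal C(a,d)$, $\ell\ge2$, and $\min\{n,\log M_1\}\le\ell$.

**Proposition 2.** *Let $\|\psi\|\le1$. There is an entire function $y:\mathbb C\to\mathbb C^n$ such that, with*
$$\eta=A_1^\top y+D^\top y',\qquad u(z)=y'(z)-A_0^\top y(z)-\eta(z-1),\qquad S=1+\|y(1)\|+\|\eta\|_{L^2(0,1)},$$
*the following estimates hold:*

(i) $\|\mathcal V\psi-(y(1),\eta(-\,\cdot))\|\le C$;

(ii) $\|u(z)\|\le Ce^{R|z|}$;

(iii) $\|\eta(z)\|\le Se^{C\ell+R|z|}$.

*Proof.* Left and right multiplications commute. Eliminating either unknown from (2) therefore shows that both $Y$ and $Z$ solve
$$(F'-FA_0)'+A_0^\top(F'-FA_0)=D^\top(F'D+FA_1)'-A_1^\top(F'D+FA_1).$$
So does $J(z)=Y(z)-Z(z+1)$, which has $J(0)=0$ and $J'(0)=P$. The second-order part of the equation is $F''-D^\top F''D$, whose norm is at least $(1-d^2)\|F''\|$. Gronwall's inequality along rays gives
$$\|J(z)\|+\|J'(z)\|+\|J''(z)\|\le Ce^{R_0|z|},\tag{17}$$
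where we take $R_0\ge(a+1)/(1-d)$. This bound does not involve the size of $U$.

Define
$$y(z)=Y(1-z)\xi+\int_{-1}^0[Y(-z-\theta)A_1+Y'(-z-\theta)D]\varphi(\theta)\,\mathrm d\theta.\tag{18}$$
Then $\eta$ is given by (18) with $Y$ replaced by $K_Y=A_1^\top Y-D^\top Y'$. Hence $(y(1),\eta(-\,\cdot))$ is obtained from (5) by replacing $U$ with $Y$ and omitting the term in $P$. The difference $Y-U$ is zero on $(0,1)$ and equals $J$ on $(-1,0)$. Thus (17) proves (i).

By the second equation of (2), $u$ is given by (18) with $Y$ replaced by $-(J'+A_0^\top J)$. This proves (ii), with exponent $R_0$.

We prove (iii) first in terms of $M_1$. Apply $F\mapsto A_1^\top F-D^\top F'$ to (4). With $\tilde K(\theta)=K(1-\theta)^\top$, the result is
$$K'-KA_0=A_1^\top\tilde K-D^\top\tilde K'\qquad\text{on }(0,1).$$
Repeated differentiation gives $\sup_{(0,1)}\|K^{(j)}\|\le M_1\bar r^j$. Since $K_Y=K$ on $(0,1)$, Taylor's formula yields
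$$\|\eta(z)\|\le CM_1e^{\bar r|z|}.\tag{19}$$

Next we bound $\eta$ in terms of $n$. By (3) and (17), $y$ and $u$ have exponential type at most $R_0$. The Laplace transforms $\hat y,\hat u$ of $y(1+\cdot),u(1+\cdot)$ therefore continue analytically to $|s|>R_0$, as Borel transforms. Rotating the ray of integration gives $\|\hat u(s)\|\le C$ for $|s|\ge R_0+1$. The definition of $u$ transforms into
$$\Delta(s)^\top\hat y(s)=(I-e^{-s}D^\top)y(1)+\int_0^1e^{-st}\eta(t)\,\mathrm dt+\hat u(s).\tag{20}$$

All singular values of $\Delta(R_0)$ are at least $R_0(1-d)-a\ge1$. Apply Lemma 2(c) to $\det\Delta(R_0+z)/\det\Delta(R_0)$, with $L=2R_0+2$ and $\varepsilon=1/(16L)$. The exceptional discs have total diameter at most $1/2$. So there is a circle $|s|=\varrho\in[R_0+1,R_0+2]$ on which $|\det\Delta|\ge e^{-Cn}$. On this circle,
$$\|\Delta^{-1}\|\le\|\Delta\|^{n-1}/|\det\Delta|\le e^{Cn}.$$
Equation (20) and the inversion formula $y(1+z)=\frac1{2\pi i}\oint_{|s|=\varrho}e^{sz}\hat y(s)\,\mathrm ds$ give
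$$\|\eta(z)\|\le Se^{Cn+(R_0+2)|z|}.$$
Together with (19), this proves (iii) with $R=R_0+2$. ∎

*Proof of Proposition 1.* Assume that $\|\psi\|+\|\Pi_N\mathcal V\psi\|\le1$, and take $y,\eta,u,S$ from Proposition 2. By (i), it suffices to prove $S\le N^{N/2}$. Suppose that $S>N^{N/2}$. A large $C_0$ forces $N$ to be large. Set
$$q=\lfloor N/4\rfloor,\qquad T=\lfloor\tfrac1{10}\log N\rfloor .$$
By (i), both $y(1)$ and the projection of $\eta|_{(0,1)}$ onto polynomials of degree less than $N$ have norm at most $C$. In particular,
$$\|\eta\|_{L^2(0,1)}\ge S/2.\tag{21}$$

*Step 1: the moments remain small.* Let $\Gamma$ be the circle $|s|=a+1$, on which $\|(sI-A_0^\top)^{-1}\|\le1$. Put
$$g_k(s)=\int_0^1e^{-st}\eta(k+t)\,\mathrm dt,\qquad\nu_k=\|y(k+1)\|+\max_\Gamma\|g_k\| .$$
Approximating $e^{-st}$ by its Taylor polynomial gives
$$\nu_0\le C+CS\frac{(a+1)^N}{N!}\le CSN^{-N/2}.$$

For $k\ge1$, put
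$$w_k(s)=\int_0^1e^{-st}y(k+t)\,\mathrm dt,\qquad f_k(s)=y(k)+g_{k-1}(s)+\int_0^1e^{-st}u(k+t)\,\mathrm dt .$$
Integration by parts yields
$$(sI-A_0^\top)w_k=f_k-e^{-s}y(k+1),$$
$$g_k=(A_1^\top+sD^\top)w_k+D^\top\big(e^{-s}y(k+1)-y(k)\big).$$
Since $w_k$ is entire, the first identity implies
$$y(k+1)=\frac1{2\pi i}\oint_\Gamma e^s(sI-A_0^\top)^{-1}f_k(s)\,\mathrm ds .$$
These identities and (ii) give $\nu_k\le C(\nu_{k-1}+e^{Rk})$, and hence $\nu_k\le C^{k+1}SN^{-N/2}$. By Cauchy's estimates and $q!\le N^{N/4}$,
$$\Big\|\int_0^1t^j\eta(k+t)\,\mathrm dt\Big\|\le j!\,\nu_k\le C^TSN^{-N/4},\qquad j<q,\quad k<T.\tag{22}$$

*Step 2: growth on a disc of radius $10T$.* Solve $y'=A_0^\top y+\eta(\cdot-1)+u$ on successive unit intervals. Using (ii), we obtain
$$\|y(k+1)\|+\|\eta\|_{L^2(k,k+1)}\le C^{k+1}S,\qquad k\ge0 .$$
Thus $f(z)=\int_0^z\eta$ satisfies $\|f(t)\|\le CSe^{R_1t}$ for $t\ge0$.

Put $L=\ell+10T$. The function $e^{-R_1z}f(z)/(CS)$ is bounded by $1$ on $[0,L]$. By (iii), it is bounded by $e^{CL}$ on $|z|\le L$. Lemma 2(b) gives
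$$\|f(z)\|\le S\exp\big(C\sqrt{\ell T}+CT\big),\qquad|z|\le10T.\tag{23}$$

*Step 3: interpolation.* We use Hermite's formula as a Schwarz lemma with approximate zeros, a device familiar from transcendence theory. Define
$$H(z)=\int_0^z(z-t)^{q-1}\eta(t)\,\mathrm dt,\qquad H_k(z)=\int_0^k(z-t)^{q-1}\eta(t)\,\mathrm dt,\quad k=1,\dots,T .$$
Then $H^{(q)}=(q-1)!\,\eta$, and $H-H_k$ vanishes to order at least $q$ at $k$.

One integration by parts and (23) give
$$B_1:=\max_{|z|=10T}\|H(z)\|\le(10T)^qS\exp\big(C\sqrt{\ell T}+CT\big).$$
Splitting $[0,k]$ into unit intervals, expanding by the binomial formula and using (22), we get
$$B_2:=\max_k\max_{|z-k|=1/2}\|H_k(z)\|\le(3T)^qC^TSN^{-N/4}.$$

Let $\omega(z)=\prod_{k=1}^T(z-k)$. For $|z|=2T$, the residue theorem gives
$$\frac{H(z)}{\omega(z)^q}=\frac1{2\pi i}\oint_{|\zeta|=10T}\frac{H(\zeta)\,\mathrm d\zeta}{\omega(\zeta)^q(\zeta-z)}-\sum_{k=1}^T\frac1{2\pi i}\oint_{|\zeta-k|=1/2}\frac{H_k(\zeta)\,\mathrm d\zeta}{\omega(\zeta)^q(\zeta-z)} .$$
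Here $|\omega(z)|\le(3T)^T$, and $|\omega(\zeta)|\ge(9T)^T$ on the large circle. On the small circles,
$$|\omega(\zeta)|\ge2^{-T}(k-1)!\,(T-k)!\ge8^{-T}T!\ge(T/22)^T .$$
It follows that
$$\max_{|z|\le2T}\|H(z)\|\le2\cdot3^{-qT}B_1+66^{qT}B_2 .$$

On $[0,1]$, Cauchy's estimate gives $\|\eta\|\le qT^{-q}\max_{|z|\le2T}\|H\|$. Combining this with (21), we arrive at
$$\frac12\le q\,10^q\Big(2\cdot3^{-qT}e^{C\sqrt{\ell T}+CT}+66^{qT}C^TN^{-N/4}\Big).\tag{24}$$
The constants $C$ in (24) do not depend on $C_0$. Moreover,
$$qT=\Big(\frac1{40}+o(1)\Big)N\log N,\qquad\sqrt{\ell T}\le\frac{N\log N}{\sqrt{10C_0}},\qquad\log66<5 .$$
For large $C_0$, the right-hand side of (24) is therefore at most $N^{-N/50+o(N)}+N^{-N/8+o(N)}$. This is a contradiction for large $N$. ∎

## 5. Illustrative examples

*Example 1:* Consider the retarded cascade (9) with $d=0$, $b=0.02$ and $\lambda=0.01$. For every $\alpha$, its characteristic function is $(s-0.01)(s+0.02)^m$.

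For $\alpha=0.32$ we have $hr\le0.36<1/e$. By Theorem 3, $\mathbf P_1$ detects the instability for every $m$.

For $\alpha=0.40$ we have $hr\le0.44$, and the spectrum is unchanged. By Theorems 1 and 4, the first order that detects the instability lies between two constant multiples of $\sqrt{m/\log m}$.

*Example 2:* A neutral term lowers the threshold, as Table 1 shows. The last row expresses it in terms of the quantity $hr$ used in [1].

Table 1: The threshold for three values of $d$.

| $d$ | $0$ | $0.3$ | $0.9$ |
|---|---|---|---|
| $a_{\rm c}(d)$ | $0.368$ | $0.153$ | $0.0026$ |
| $a_{\rm c}(d)/(1-d)$ | $0.368$ | $0.219$ | $0.026$ |

As $d\to1$, we have $a_{\rm c}(d)/(1-d)\le\rho/2\to0$. Hence, for every $\varepsilon>0$ and every $N$, Theorem 1 gives an unstable system with $\|D\|<1$, $hr<\varepsilon$ and $\mathbf P_N\ge0$. Over all neutral-type systems, no positive bound on $hr$ alone guarantees that a given order is exact.

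## 6. Conclusions

For the identity weight and fixed bounds $a$ and $d<1$, we have determined the worst-case order of the polynomial stability test up to constant factors. It equals one when $a\le a_{\rm c}(d)$. Otherwise it grows like $\sqrt{\ell/\log\ell}$, where $\ell=\min\{n,\log M_1\}$. Above the threshold, a dimension-free order must therefore grow with the size of the Lyapunov matrix, and the estimate of [1] can be reduced to its square root but no further. We have not determined the optimal dependence of the constants on $a$ and $d$, nor whether another basis can gain the factor $\sqrt{\log\ell}$ left by Theorem 2.
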